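# A Sharp Stability Threshold and Factorial Ill-Conditioning for SLOPE under Gaussian Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The analysis of SLOPE by approximate message passing (AMP), due to Bu, Klusowski, Rush and Su, rests on one idea: the distinct magnitudes of a SLOPE solution can stand in for the support of a LASSO solution and restore curvature near the optimum. We determine how far this idea can be taken. For Gaussian designs with $n/p\to\delta<1$, an explicit state evolution quantity $\pi_*$ separates two phases. If $\pi_*<\delta$, the solution is a locally Lipschitz function of the data, with a dimension-free constant. If $\pi_*>\delta$, a rank-three change of the design with arbitrarily small Frobenius norm creates two solutions at distance of order $\sqrt p$. With the design left intact, the worst condition number over nearby responses is then $n!\,e^{O(p)}$, and so is the number of proximal gradient steps needed for high accuracy. The LASSO always lies in the first phase. Lightly penalized SLOPE lies in the second, as does the optimally tuned SLOPE for Gaussian signals.

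## 1. Introduction

Let a signal $\beta\in\mathbb R^p$ be measured through an $n\times p$ design $X$ with additive noise $w$:
$$y=X\beta+w.\tag{1.1}$$
Given weights $\lambda_1\ge\dots\ge\lambda_p\ge0$, SLOPE [7] estimates $\beta$ by a minimizer $\hat\beta$ of
$$\mathcal C_{X,y}(b)=\tfrac12\|y-Xb\|^2+J(b),\qquad J(b)=J_\lambda(b)=\sum_i\lambda_i|b|_{(i)}.\tag{1.2}$$
An *atom* of $b$ is a maximal set of coordinates sharing a nonzero magnitude, and $\|b\|_0^*$ is the number of atoms. Bu, Klusowski, Rush and Su [8] study the AMP iteration
$$\beta^{t+1}=\operatorname{prox}_{J_{\theta_t}}(\beta^t+X^\top z^t),\qquad z^{t+1}=y-X\beta^{t+1}+\frac{\|\beta^{t+1}\|_0^*}{n}\,z^t.\tag{1.3}$$
Their main theorem states that, for Gaussian $X$ and calibrated thresholds, $\|\beta^t-\hat\beta\|^2/p$ vanishes as $p\to\infty$ and then $t\to\infty$.

The difficult step is to pass from a small subgradient to a small distance. For the LASSO, the necessary curvature comes from the support having fewer than $n$ elements [2, 15]. A SLOPE support can be larger, but there are at most $n$ atoms. Accordingly, [8, Lemma 5.5 and Proposition 7.4] work with a lower bound on $\|Xv\|/\|v\|$ for vectors with few atoms.

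Such a bound cannot hold for all these vectors, since rounding a kernel vector to $o(p)$ magnitudes makes the ratio $o(1)$. The real question is whether it holds for the vectors that SLOPE produces:
$$\|X(b_1-b_2)\|\ge c\,\|b_1-b_2\|\quad\text{for all nearly stationary }b_1,b_2.\tag{1.4}$$

**Main contributions.** We show that (1.4) holds when a quantity $\pi_*$, defined in (2.4), is below $\delta$, and fails when $\pi_*$ is above $\delta$. We measure the failure by matching upper and lower bounds. Table 1 summarizes the results.

| Near the observed data | $\pi_*<\delta$ | $\pi_*>\delta$ |
|---|---|---|
| $\hat\beta/\sqrt p$ as a function of the design | $O(1)$-Lipschitz | has jumps of order $1$ |
| Worst condition number over responses | $O(1)$ | $n!\,e^{O(p)}$ |
| Worst number of proximal gradient (ISTA) steps to accuracy $p^{-2}$ | $O(\log p)$ | $n!\,e^{O(p)}$ |

*Table 1: The two phases. In the last two rows the Gaussian design is not perturbed.*

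Above the threshold there is also an open set of nearby responses on which (1.3) fails to converge to the solution, whatever bounded thresholds are used.

The distribution and risk of SLOPE at the observed data were also obtained by Gaussian comparison in [9, 14, 17]. Our results do not contradict those limits or the limit statements of [8].

The closest work on degeneracy is that of Schneider and Tardivel [16]. They characterize non-uniqueness through faces of the signed permutohedron and show that it occurs only for a null set of designs. We find when severely degenerate instances lie next to a typical one. For the LASSO, local strong convexity, Lipschitz stability and condition numbers are studied in [15], [4] and [1], and explicit Hoffman bounds for polyhedral penalties appear in [10]. Our stable phase adapts the LASSO arguments. To our knowledge, the threshold and the unstable phase are new.

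**Paper outline.** Section 2 defines $\pi_*$ and shows that both phases occur. Section 3 states the theorems, Sections 4–7 prove them, and Section 8 discusses limitations. The appendices contain the state evolution and random matrix estimates.

## 2. Development of the Threshold

**Assumptions.** We assume (A1)–(A3) throughout. Only Theorem 3 needs (A4).

- **(A1)** $X$ has i.i.d. $\mathcal N(0,1/n)$ entries, and $n/p\to\delta\in(0,1)$.
- **(A2)** $X,\beta,w$ are independent. The entries of $\beta$ are i.i.d. copies of $B$ with $0<\mathbb EB^2<\infty$. The entries of $w$ are i.i.d. with second moment $\sigma_w^2\in(0,\infty)$.
- **(A3)** The weights are deterministic, and their empirical law converges in the Wasserstein distance $W_2$ to that of a variable $\Lambda>0$.
- **(A4)** $\Lambda$ has a continuous distribution function, and $\lambda_j-\lambda_{j+1}\ge p^{-K}$ for all $j\le p$ and a constant $K$. Here $\lambda_j=0$ for $j>p$.

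Linearly decreasing weights and Benjamini–Hochberg weights satisfy (A4). So do sorted i.i.d. weights with a bounded density, with probability tending to one.

We write "w.h.p." for "with probability tending to one as $p\to\infty$". Limits of random quantities are in probability. Positive constants $c,C$ do not depend on $p$, and $\|X\|$ is the operator norm.

**SLOPE preliminaries.** For a sign vector $u\in\{0,\pm1\}^p\setminus\{0\}$, let $|u|$ be the size of its support. Write $u\prec u'$ if $u'\ne u$ and $u'$ agrees with $u$ on the support of $u$. A *chain* is a sequence $u_1\prec\dots\prec u_k$. Define
$$\Delta_g(u)=J(u)-\langle g,u\rangle,\qquad \mathcal B=\{g:\Delta_g(u)\ge0\ \text{for all }u\},\qquad \mathcal D=\{r:X^\top r\in\mathcal B\}.$$
Call $u$ *tight* at $g\in\mathcal B$ if $\Delta_g(u)=0$, and tight at $r\in\mathcal D$ if it is tight at $X^\top r$.

Every $b\neq0$ is uniquely a combination $\sum_l a_lu_l$ of a chain with all $a_l>0$. The chain consists of the signed level sets of $b$ and has length $\|b\|_0^*$. Moreover,
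$$J(b)-\langle g,b\rangle=\sum_l a_l\Delta_g(u_l).\tag{2.1}$$
Thus $\mathcal B$ is the dual unit ball of $J$, and we have the following standard facts.

**Fact 2.1.**

(a) $g\in\partial J(b)$ if and only if $g\in\mathcal B$ and the chain of $b$ is tight at $g$. The vector $b$ minimizes (1.2) if and only if $X^\top(y-Xb)\in\partial J(b)$.

(b) If $u$ is tight at $g$, then $u_ig_i\ge\lambda_{|u|}$ on its support and $|g_i|\le\lambda_{|u|+1}$ elsewhere. Hence, if $g\in\partial J(b)$, one signed permutation makes both vectors nonnegative and non-increasing.

(c) If $\xi_i\in\partial\mathcal C_{X,y}(b_i)$, then $\|X(b_1-b_2)\|^2\le\langle\xi_1-\xi_2,b_1-b_2\rangle$.

Part (b) follows by deleting a coordinate from $u$ or adding one. Part (c) is the monotonicity of $\partial J$. By [16, Proposition 1], for almost every design the minimizer is unique for every response.

**Lemma 2.2.** *Fix $\zeta,M>0$, and a deterministic family of at most $M^p$ subspaces of dimension at most $(\delta-\zeta)p$. W.h.p. $\|X\|\le C$ and the following hold.*

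*(a) $\|Xv\|\ge c\|v\|$ on every subspace of the family.*

*(b) $\|X_S^\top r\|_1\ge c\sqrt p\,\|r\|$ for all $r$ and all column sets with $|S|\ge(\delta+2\zeta)p$. Also $\|r\|\le C\sqrt p$ on $\mathcal D$.*

*(c) $\|b\|\le C\sqrt p$ whenever $\xi\in\partial\mathcal C_{X',y'}(b)$ with $\|X'-X\|\le c$, $\|y'-y\|\le\sqrt p$ and $\|\xi\|\le c\sqrt p$.*

The proof is in Appendix B.

### 2.1 State Evolution Background

We use two results of Hu and Lu [14, Propositions 1–2 and Theorem 1]. First, suppose the empirical laws of $v$ and $\theta$ converge in $W_2$ to those of $V$ and $\Theta$. Then $\|\operatorname{prox}_{J_\theta}(v)-h(v)\|^2/p\to0$ for an odd, non-decreasing, 1-Lipschitz scalar function $h=h(\cdot\,;V,\Theta)$.

Second, there is a unique positive pair $(\tau,\gamma)$ satisfying
$$\tau^2=\sigma_w^2+\frac1\delta\,\mathbb E(h(V)-B)^2,\qquad \frac1\gamma=1-\frac1\delta\,\mathbb Eh'(V).\tag{2.2}$$
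Here $V=B+\tau Z$ with $Z$ an independent standard normal, and $h=h(\cdot\,;V,\gamma\Lambda)$. We fix these objects from now on.

Let $U^\downarrow$ denote the non-increasing quantile function of $|U|$ on $(0,1)$. Put
$$G=\frac{V-h(V)}{\gamma},\qquad H=h(V^\downarrow),\qquad s(x)=\int_0^x(\Lambda^\downarrow-G^\downarrow).\tag{2.3}$$

### 2.2 The Contact Mass

Define the *contact set* and the *contact mass* by
$$\Gamma=\{x\in[0,1]:s(x)=0\},\qquad \pi_*=\operatorname{Leb}(\Gamma).\tag{2.4}$$
The next lemma shows that $\pi_*$ is the fraction of ranks at which the dual constraint is asymptotically tight. Write $\hat r=y-X\hat\beta$.

**Lemma 2.3.** *There are random vectors $\tilde b$ and $\tilde g\in\partial J(\tilde b)$ whose empirical laws converge in $W_2$ to those of $h(V)$ and $G$, such that $\tilde r=y-X\tilde b$ satisfies*
$$\|X^\top\tilde r-\tilde g\|+\|\tilde r-\hat r\|=o(\sqrt p).$$
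*Furthermore, $s\ge0$, $H$ is constant on every interval disjoint from $\Gamma$, and $H=0$ beyond $\max\Gamma$.*

**Proposition 2.4.**

*(a) For the LASSO, $\pi_*=\mathbb Eh'(V)<\delta$. If $V^\downarrow-\gamma\Lambda^\downarrow$ has no level set of positive measure, then $\pi_*$ is the mass of the continuous part of the law of $|h(V)|$.*

*(b) Let $\Lambda=a\Lambda_0$, where $\Lambda_0$ has a bounded density. Then $\pi_*>\delta$ for all small $a>0$, and $\pi_*<\delta$ for all large $a$.*

*(c) If $B\sim\mathcal N(0,1)$, there are half-normal weights for which $h$ is the posterior mean of $B$ given $V$. For these weights $\pi_*=1$.*

Both statements are proved in Appendix A.

The mass in part (a) is the expression given in [8, (2.12)] for the limiting number of atoms per coordinate. That number is a divergence, so by Stein's identity its limit is in fact $\mathbb Eh'(V)$, which is always below $\delta$. The unstable phase occupies the gap $\mathbb Eh'(V)<\delta<\pi_*$ between these two quantities.

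## 3. Asymptotic Stability of SLOPE

Let $\hat\beta(y')$ be the solution for design $X$ and response $y'$. For $\rho\in(0,1]$, let $\mathcal Y_\rho=\{y':\|y'-y\|\le\rho\sqrt p\}$. Define the condition number
$$\mathcal K(\rho)=\sup\left\{\frac{\|b-\hat\beta(y')\|^2}{\mathcal C_{X,y'}(b)-\min\mathcal C_{X,y'}}\ :\ y'\in\mathcal Y_\rho,\ \ 0<\|b-\hat\beta(y')\|\le\sqrt p\right\}.$$

Fix $L>(1+\delta^{-1/2})^2$. ISTA starts from $b^0=0$ and sets
$$b^{t+1}=\operatorname{prox}_{J/L}\big(b^t+X^\top(y'-Xb^t)/L\big).$$
Let $\mathcal T(\rho)$ be the first $t$ at which $\|b^t-\hat\beta(y')\|\le p^{-2}$ for every $y'\in\mathcal Y_\rho$.

W.h.p. $L\ge\|X\|^2$, and then [3, Lemma 2.3] gives
$$\|b^{t+1}-\hat\beta(y')\|^2+\tfrac2L\big(\mathcal C_{X,y'}(b^{t+1})-\min\mathcal C_{X,y'}\big)\le\|b^t-\hat\beta(y')\|^2.$$
The distance is therefore non-increasing, and it is at most $C\sqrt p$ by Lemma 2.2(c). By convexity, the excess cost is at least $c\|b^{t+1}-\hat\beta(y')\|^2/\mathcal K(\rho)$. Hence w.h.p.
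$$\mathcal T(\rho)\le C\,(1+\mathcal K(\rho))\log p.\tag{3.1}$$

### 3.1 SLOPE Is Stable below the Threshold

**Theorem 1.** *If $\pi_*<\delta$, there are $\rho,C>0$ such that the following holds w.h.p. For $i=1,2$, let $\xi_i\in\partial\mathcal C_{X_i,y_i}(b_i)$ with $\|X_i-X\|\le\rho$, $y_i\in\mathcal Y_\rho$ and $\|\xi_i\|\le\rho\sqrt p$. Then (1.4) holds, and*
$$\|b_1-b_2\|\le C\big(\sqrt p\,\|X_1-X_2\|+\|y_1-y_2\|+\|\xi_1-\xi_2\|\big).\tag{3.2}$$
*Moreover, $\mathcal K(\rho)\le C$ and $\mathcal T(\rho)\le C\log p$.*

This gives the conclusion of [8, Lemma 5.5] with a linear modulus, uniformly over nearby data.

### 3.2 Exact Order of Instability above the Threshold

**Theorem 2.** *Suppose $\pi_*>\delta$ and $h\not\equiv0$. For every $\rho>0$ there is $c_\rho>0$ such that w.h.p. some design $X'$ satisfies*
$$\operatorname{rank}(X'-X)\le3,\qquad\|X'-X\|_F\le\rho,$$
*and $\mathcal C_{X',y}$ has two minimizers at distance at least $2c_\rho\sqrt p$. Every neighborhood of $X'$ contains two designs whose unique solutions are at least $c_\rho\sqrt p$ apart.*

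For scale, $\|X\|_F\approx\sqrt p$. The condition $h\not\equiv0$ only excludes an asymptotically zero estimate. The proof of Theorem 1 deduces (3.2) from (1.4), so Theorem 2 refutes (1.4) in this phase.

The next result keeps the Gaussian design and moves only the response.

**Theorem 3.** *Suppose $\pi_*>\delta$ and (A4) holds. For every $\rho\in(0,1]$ there is $C>1$ such that the following hold w.h.p.*

*(a) Both $\mathcal K(\rho)$ and $\mathcal T(\rho)$ lie between $C^{-p}\,n!$ and $C^p\,n!$.*

*(b) $\mathcal Y_\rho$ contains a nonempty open set of responses $y'$ with $\|\hat\beta(y')\|_0^*=n$. For these responses, (1.3) does not converge to $\hat\beta(y')$ from any initialization with any bounded sequence of thresholds.*

The factorial comes from sorting. A vertex of $\mathcal D$ prescribes an order on $n$ magnitudes, so its normal cone fills only about $1/n!$ of space. When $\pi_*>\delta$, about $n!$ vertices are therefore crowded near $\hat r$. We show that one of them is within about $1/n!$ of being degenerate.

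## 4. Proof for Stability below the Threshold

*Proof of Theorem 1.* Let $g_i=\xi_i+X_i^\top(y_i-X_ib_i)\in\partial J(b_i)$. By Lemma 2.2(c), $\|b_i\|\le C\sqrt p$. So $g_i-X^\top(y-Xb_i)$ is a subgradient of the unperturbed cost with norm at most $C\rho\sqrt p$. Applying Fact 2.1(c) to $b_i$ and $\tilde b$ gives $\|X(b_i-\tilde b)\|^2\le C\rho p$. Hence
$$\|g_i-\tilde g\|\le C\sqrt{\rho p}.\tag{4.1}$$

Put $\zeta=(\delta-\pi_*)/5$. Choose disjoint compact intervals $Q_1,\dots,Q_m$ in $(0,1)\setminus\Gamma$ with total length above $1-\pi_*-\zeta$. On each component of $(0,1)\setminus\Gamma$, the function $G^\downarrow=(V^\downarrow-H)/\gamma$ is continuous, strictly decreasing and positive. For a small $a>0$, the $2a$-neighborhood of $G^\downarrow(Q_l)$ is thus $G^\downarrow(Q_l^+)$ for a compact interval $Q_l^+$ in the same component. Let
$$I_l=\{j:|\tilde g_j|\in G^\downarrow(Q_l)\}.$$
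These sets are disjoint, and w.h.p. they omit at most $(\pi_*+\zeta)p$ coordinates.

For small $\rho$, (4.1) has three consequences.

1. We have $|g_{i,j}-\tilde g_j|\le a$ for all but $\zeta p$ indices $j$.
2. Each such $j\in I_l$ has rank in $pQ_l^+$ under $|g_i|$, and $g_{i,j}$ has the sign of $\tilde g_j$.
3. No $u$ with $|u|\in pQ_l^+$ is tight at $g_i$, since $\Delta_{g_i}(u)/p\ge\min_{Q_l^+}s-C\sqrt\rho-o(1)$.

By Fact 2.1, $b_i$ is therefore a multiple of $\operatorname{sign}(\tilde g)$ on each $I_l$, apart from $\zeta p$ coordinates in total.

It follows that $b_1-b_2$ lies in the span of $m$ disjoint sign vectors and at most $(\pi_*+3\zeta)p$ coordinate vectors. There are at most $(2m+1)^p$ such subspaces, each of dimension at most $(\delta-\zeta)p$. Lemma 2.2(a) gives (1.4) with a constant $c$ independent of $\rho$. For $\rho\le c/2$, it also holds for $X_1$ with constant $c/2$.

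The vector $\xi_2'=g_2-X_1^\top(y_1-X_1b_2)$ lies in $\partial\mathcal C_{X_1,y_1}(b_2)$, and
$$\|\xi_2'-\xi_2\|\le C(\sqrt p\,\|X_1-X_2\|+\|y_1-y_2\|).$$
Fact 2.1(c) for $(X_1,y_1)$ now yields (3.2).

Finally, take $y'$ and $b$ as in the definition of $\mathcal K(\rho)$, with excess cost $E$. Let $b_1$ minimize $\mathcal C_{X,y'}+\|\cdot-b\|^2$. Then $\|b_1-b\|^2\le E$ and $2(b-b_1)\in\partial\mathcal C_{X,y'}(b_1)$. If $4E\le\rho^2p$, then (3.2) gives $\|b-\hat\beta(y')\|\le C\sqrt E$. Otherwise the same bound follows from $\|b-\hat\beta(y')\|\le\sqrt p$. Thus $\mathcal K(\rho)\le C$, and (3.1) bounds $\mathcal T(\rho)$. ∎

## 5. Proof That the SLOPE Solution Jumps

### 5.1 Preliminaries on Blocks

Assume $\pi_*>\delta$, put $\zeta=(\pi_*-\delta)/4$, and fix a large integer $k$. In this section and Section 7.1, the constants $c,C$ do not depend on $k$. The symbol $\eta$ denotes any quantity whose absolute value is w.h.p. bounded by a number tending to zero as $k\to\infty$.

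List the least and greatest points of each nonempty set $\Gamma\cap[(j-1)/k,j/k]$ as $0=x_0<\dots<x_m$, so that $m\le2k$. Each interval $(x_{l-1},x_l)$ either misses $\Gamma$ or has length at most $1/k$.

Permute coordinates and flip signs so that $\tilde b$ and $\tilde g$ are nonnegative and non-increasing. Let $j_l=\lfloor x_lp\rfloor$ and $I_l=\{j_{l-1}+1,\dots,j_l\}$. Let $u_l^\circ$ be the indicator of the first $j_l$ coordinates. Since $x_l\in\Gamma$,
$$\Delta_{\tilde g}(u_l^\circ)=o(p).\tag{5.1}$$

Call the block $I_l$ *short* if $x_l-x_{l-1}\le1/k$ and $x_{l-1}\ge\zeta$. Let $S$ be the union of the short blocks, and let $o_l=\lambda_{j_{l-1}+1}-\lambda_{j_l}$. Weights of rank above $\zeta p$ are bounded by $C$, so
$$|S|\ge(\delta+2\zeta)p,\qquad\sum_{l\ \rm short}|I_l|\,(o_l+o_l^2)\le Cp/k.\tag{5.2}$$

Define $b^\circ$ on $I_l$ as the average of $H$ over $(x_{l-1},x_l)$ plus $(m+1-l)/k^2$. Set it to zero after $j_m$. The description of $H$ in Lemma 2.3 gives
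$$b^\circ=\sum_la_l^\circ u_l^\circ,\qquad a_l^\circ\ge k^{-2},\qquad\|b^\circ-\tilde b\|=\eta\sqrt p.\tag{5.3}$$

### 5.2 Construction of the Design

*Proof of Theorem 2.* The plan is to reorder the subgradient inside each short block so that it matches the order of a kernel vector.

**A nearby subgradient.** The set $\partial J(b^\circ)$ is the product of the permutohedra of the $\lambda_{I_l}$ and the dual ball of the remaining weights. The distance from $\tilde g_{I_l}$ to its permutohedron is the maximum of $\langle\tilde g_{I_l}-\lambda_{I_l},f\rangle$ over non-increasing $f$ with $\|f\|\le1$. For any non-increasing step function $f$,
$$\int_{x_{l-1}}^{x_l}(G^\downarrow-\Lambda^\downarrow)f=\int_{x_{l-1}}^{x_l}s\,df\le0.$$
By $W_2$ convergence, the distance is $o(\sqrt p)$. The same argument with $f\ge0$ covers the remaining coordinates. So some $g^\circ\in\partial J(b^\circ)$ satisfies $\|g^\circ-\tilde g\|=o(\sqrt p)$.

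**A flat direction.** Let $v$ be an extreme point of
$$\{v:\ \operatorname{supp}v\subseteq S,\ \ \|v\|_\infty\le1,\ \ Xv=0,\ \ \langle v,b^\circ\rangle=0\}.$$
All but $n+1$ of its coordinates in $S$ equal $\pm1$, so $\|v\|^2\ge\zeta p$.

Form $g$ from $g^\circ$ by placing, on each short block, the weights $\lambda_{I_l}$ in the same order as $v_{I_l}$. By (5.2), $\|g-X^\top\tilde r\|=\eta\sqrt p$, and hence $\langle g,v\rangle=\eta p$. The gaps in (5.3) keep the blocks of $b^\circ+tv$ ordered and nonnegative for $0\le t\le1/(2k^2)$. Therefore $g\in\partial J(b^\circ+tv)$ throughout this range.

**The perturbation.** Write $r=\tilde r$ and $\mu=X\tilde b=y-r$. We have $\langle r,\mu\rangle/p\to\int\Lambda^\downarrow H>0$, so $\|r\|$ and $\|\tilde b\|$ are at least $c\sqrt p$. Set
$$\alpha=\frac{\langle r,\mu\rangle}{J(b^\circ)}=1+\eta,\qquad b=\alpha b^\circ,\qquad\kappa=\frac{\langle g,v\rangle}{J(b)}=\eta,$$
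and define
$$X_1=X+\frac{r(g-X^\top r)^\top}{\|r\|^2},\qquad X'=X_1+\frac{(\mu-X_1b)\,b^\top}{\|b\|^2}+\frac{(\kappa\mu-X_1v)\,v^\top}{\|v\|^2}.$$
Each of the three corrections has Frobenius norm $\eta$. Fix $k$ so large that their sum is at most $\rho$.

We have $X_1^\top r=g$. By the choice of $\alpha$ and $\kappa$, both $\mu-X_1b$ and $\kappa\mu-X_1v$ are orthogonal to $r$. Since $b\perp v$,
$$X'^\top r=g,\qquad X'b=\mu,\qquad X'v=\kappa\mu.$$
Take $t=\alpha/(2k^2)$ and $b'=(b+tv)/(1+t\kappa)$. Both $b$ and $b'$ have residual $r$ and subgradient $g$, so both are minimizers. Their distance is at least $t\|v\|/(1+t\kappa)\ge c\sqrt p/k^2$.

**The jump.** Let $d=b'-b$, and let $b_\varepsilon$ be any solution for the design $X'+\varepsilon rd^\top$. Comparing its cost with that of $b'$ gives, as $\varepsilon\downarrow0$,
$$\langle y-X'b_\varepsilon,r\rangle\,\langle d,b_\varepsilon\rangle\ge\|r\|^2\langle d,b'\rangle-O(\varepsilon).$$
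All minimizers for $X'$ have residual $r$, so $\liminf\langle d,b_\varepsilon\rangle\ge\langle d,b'\rangle$. Likewise $\limsup\langle d,b_{-\varepsilon}\rangle\le\langle d,b\rangle$. Solution sets are upper semicontinuous, and designs with a unique solution are dense. This proves the last claim. ∎

## 6. Proof for the Factorial Condition Number

In this section and the next, $\pi_*>\delta$ and (A4) holds.

### 6.1 Preliminaries on Tight Constraints

**Lemma 6.1.** *If $g\in\mathcal B$ and $u,u'$ are distinct and incomparable, then $\Delta_g(u)+\Delta_g(u')\ge p^{-K}$.*

*Proof.* Suppose $|u|\le|u'|$, and let $a<|u|$ count the coordinates with $u_i=u_i'\ne0$. The vector $u+u'$ has $a$ entries of magnitude 2 and at most $|u|+|u'|-a$ nonzero entries. Hence
$$\Delta_g(u)+\Delta_g(u')\ge J(u)+J(u')-J(u+u')\ge\sum_{i=1}^{|u|-a}(\lambda_{a+i}-\lambda_{|u'|+i})\ge p^{-K}.\qquad∎$$

### 6.2 Main Technical Lemma

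The next lemma says that a fresh Gaussian column hits prescribed targets on a well-spread set to extreme precision. Its second moment argument is in the spirit of Berman's work on local times [5]. A second moment also underlies the sharp exponential instability of phase retrieval in [13].

**Lemma 6.2.** *Fix $R\ge1$. Let $\nu$ be a finitely supported probability measure on $\mathbb R^n$ such that:*

1. *its support lies in the ball of radius $R\sqrt n$ about the origin;*
2. *every ball of radius $n^{-R}$ has mass at most $q$, where $q\le e^{-n}$;*
3. *every ball of radius $\sqrt n/R$ has mass at most $e^{-n}$.*

*Let $m(r)\in[-R,R]$ be given targets, and let $x\sim\mathcal N(0,I_n/n)$. With probability $1-o(1)$, uniformly in $\nu$ and $m$, some $r$ in the support satisfies $|\langle x,r\rangle-m(r)|\le e^nq$.*

*Proof.* Put $\varepsilon=e^nq$ and $d=\lceil\sqrt n\rceil$. For a subspace $W'$ of dimension at most $d+1$, the support points within $a/2$ of $W'$ are covered by $(1+4R\sqrt n/a)^{d+1}$ balls of radius $a$. Conditions (2) and (3) thus give
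$$\nu\{\operatorname{dist}(r,W')\le n^{-R}/2\}\le e^{n/2}q,\qquad\nu\{\operatorname{dist}(r,W')\le\sqrt n/(2R)\}\le e^{-n/2}.\tag{6.1}$$

Let $W$ be spanned by the top $d$ eigenvectors of $\int rr^\top d\nu$, and put $\xi_r=\langle P_W^\perp x,r\rangle$. The remaining eigenvalues are at most $R^2n/d$ and sum to at most $R^2n$. Therefore
$$\iint\operatorname{Cov}(\xi_r,\xi_{r'})^2\,d\nu\,d\nu\le R^4/d.\tag{6.2}$$

Condition on $P_Wx$, put $m_1(r)=m(r)-\langle P_Wx,r\rangle$, and fix $M$. By Markov's inequality and (6.1), outside an event of probability $6R^2/M^2$ the set
$$\mathcal G=\{r:|m_1(r)|\le M,\ \ \operatorname{dist}(r,W)>\sqrt n/(2R)\}$$
has mass at least $1/2$. For $r\in\mathcal G$, the event $E_r=\{|\xi_r-m_1(r)|\le\varepsilon\}$ has probability at least $c\varepsilon$. Define
$$Y=\int_{\mathcal G}\frac{\mathbf 1_{E_r}}{\mathbb P(E_r)}\,d\nu,\qquad Q(r,r')=\frac{\mathbb P(E_r\cap E_{r'})}{\mathbb P(E_r)\,\mathbb P(E_{r'})}.$$
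Then $\mathbb EY=\nu(\mathcal G)$ and $\mathbb EY^2=\iint_{\mathcal G^2}Q$.

Let $D=\operatorname{dist}(r',W+\mathbb Rr)$. Given $\xi_r$, the variable $\xi_{r'}$ has standard deviation $D/\sqrt n$, so $Q\le C\min(1/\varepsilon,\sqrt n/D)$. We split the pairs into three ranges.

- By (6.1), pairs with $D\le n^{-R}/2$ contribute at most $Ce^{n/2}q/\varepsilon=o(1)$.
- By (6.1), pairs with $n^{-R}/2<D\le\sqrt n/(2R)$ contribute at most $Cn^{R+1}e^{-n/2}=o(1)$.
- For the other pairs, $Q\le C$. By (6.2), all but an $o(1)$ fraction have covariance at most $d^{-1/4}$ in absolute value. For these, comparing Gaussian densities on $[-M-1,M+1]^2$ gives $Q=1+o(1)$.

Thus $\operatorname{Var}Y=o(1)$, and $Y>0$ with conditional probability $1-o(1)$. Now let $M\to\infty$. ∎

Section 7 shows that the vertices of $\mathcal D$ carry such a measure.

**Proposition 6.3.** *For every $\rho>0$ there are $R,C$ such that w.h.p. a measure $\nu$ on $\mathcal D$ satisfies Conditions (1)–(3) with $q=C^p/n!$. Each $r$ in its support has a tight chain $u_1\prec\dots\prec u_n$ for which $Xu_1,\dots,Xu_n$ is a basis. Some combination $b(r)$ of this chain with positive coefficients satisfies $\|Xb(r)+r-y\|\le\rho\sqrt p$.*

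### 6.3 The Lower Bounds

We compare two highly correlated instances, a standard device in lower bounds against stable algorithms [12].

Let $A$ consist of the first $p-1$ columns of $X$, and let $y_0=A\beta_{1:p-1}+w$. With weights $\lambda_1,\dots,\lambda_{p-1}$, this model satisfies the same assumptions and has the same $\pi_*$. Apply Proposition 6.3 to it with radius $\rho/2$, and pad its coefficient vectors with a final zero.

For $r$ in the support of $\nu$, let $m(r)$ be the largest $m$ with $(A^\top r,m)\in\mathcal B$. Adding a coordinate to a sign vector raises $J$ by at least $\lambda_p$. Adding one to the tight vector $u_n$ raises it by at most $\lambda_n$. Hence
$$p^{-K}\le m(r)\le\lambda_n\le C.$$
Also $\|r\|\ge c\sqrt p$, because $\langle Au_n,r\rangle=J(u_n)\ge cp$.

Let $\varepsilon=e^nq$ and $\sigma=p\varepsilon$. Take fresh independent $x,x'\sim\mathcal N(0,I_n/n)$ and set
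$$x^\pm=\sqrt{1-\sigma^2}\,x\pm\sigma x',\qquad X^\pm=[A,\ x^\pm],\qquad y^\pm=y_0+\beta_px^\pm.$$
Each pair $(X^\pm,y^\pm)$ has the law of $(X,y)$.

By Lemma 6.2, w.h.p. we can select $r$, without looking at $x'$, such that $|\langle x,r\rangle-m(r)|\le\varepsilon$. Then w.h.p. $p^{-1/2}\le|\langle x',r\rangle|\le p$, and
$$\langle x^\pm,r\rangle-m(r)=\pm\sigma\langle x',r\rangle+O(\varepsilon).$$
So $r$ is dual feasible for exactly one of the two designs. Say it is $X^-$; the other case is symmetric.

For a small constant $c_0$, define
$$b^-=b(r)+\frac{c_0}{p}\sum_{l=1}^nu_l,\qquad y'=X^-b^-+r.$$
Then w.h.p. $\|y'-y^\pm\|\le\rho\sqrt p$, and $b^-$ is the solution for $(X^-,y')$. Let $b^+$ be the solution for $(X^+,y')$, with residual $r^+$. We claim that
$$\|b^+-b^-\|_\infty\ge c_0/(2p).\tag{6.3}$$
Otherwise every $u_l$ is still a signed level set of $b^+$, and so is tight at $r^+$. Then $\langle Au_l,r^+-r\rangle=0$ for all $l$, which forces $r^+=r$. But $r$ is infeasible for $X^+$.

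Now run ISTA on $y'$ with each design. Each step is nonexpansive, the iterates have norm at most $C\sqrt p$, and $\|X^+-X^-\|\le C\sigma$. After $t$ steps the two runs therefore differ by at most $Ct\sigma\sqrt p$. At $t_*=\lfloor1/(p^3\sigma)\rfloor$, (6.3) prevents both runs from having accuracy $p^{-2}$. Writing $\mathcal T^\pm$ for the iteration counts of the two instances,
$$\mathbb P\big(\mathcal T^+(\rho)\le t_*\ \text{and}\ \mathcal T^-(\rho)\le t_*\big)\to0.$$

The columns $x^\pm$ have correlation $1-2\sigma^2\ge0$, so they are conditionally i.i.d. given a third Gaussian vector. By Jensen's inequality, the last probability is at least $\mathbb P(\mathcal T(\rho)\le t_*)^2$. Thus $\mathcal T(\rho)\ge C^{-p}n!$ w.h.p. By (3.1), the same holds for $\mathcal K(\rho)$.

### 6.4 The Upper Bounds

By (3.1), it suffices to bound $\mathcal K(\rho)$.

**Counting chains.** Let $\mathcal F$ be the family of chains whose members, with at most one exception, are tight at a common point of $\mathcal D$. Fix a coordinate $j$, and write $x_i$ for the columns of $X$.

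The hyperplanes orthogonal to $x_i$ and to $x_i\pm x_{i'}$, for distinct $i,i'\ne j$, cut $\mathbb R^n$ into at most $(ep^2/n)^n\le C^pn!$ chambers. Each chamber fixes a signed order of the coordinates other than $j$. By Fact 2.1(b) and (A4), a vector tight at $r$ becomes an initial segment of this order once coordinate $j$ is deleted, for any chamber whose closure contains $r$.

A chamber thus allows at most $2^{3p}$ sets of tight members, and there are at most $3^p$ choices for the exceptional member. Hence $\mathcal F\subseteq\mathcal F_j$, where $\mathcal F_j$ does not depend on $x_j$ and has at most $N=C^pn!$ elements.

**Two small-ball bounds.** For a chain, put $u_0=0$ and
$$z_l=X(u_l-u_{l-1}),\qquad\ell_l=J(u_l)-J(u_{l-1})\ge p^{-K}.$$
Almost surely, for every chain, any $n$ or fewer of the $z_l$ are linearly independent. Let $\epsilon=e^{-p}/N$. We claim that w.h.p.:

(i) for each chain in $\mathcal F$ of length $n+1$, $\sum a_lz_l=0$ implies $|\sum a_l\ell_l|\ge\epsilon\|a\|_\infty$;

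(ii) for each chain of length $n$ tight at some $r\in\mathcal D$, $\|\sum a_lz_l\|\ge\sqrt\epsilon\,\|a\|_\infty$ for all $a$.

In either case, choose $l$ with $|a_l|=\|a\|_\infty$ and a coordinate $j$ in the support of $u_l-u_{l-1}$. Condition on the other columns, whose operator norm we may assume is at most $C$.

For (i), let $r_0$ solve $\langle z_i,r_0\rangle=\ell_i$ for all $i\ne l$. Then
$$\sum_i a_i\ell_i=a_l(\ell_l-\langle z_l,r_0\rangle),\qquad\|r_0\|\ge cp^{-K-1/2}.$$
For a given chain, failure therefore has conditional probability at most $p^C\epsilon$.

For (ii), let $r_0$ be the minimum-norm solution of the corresponding $n-1$ equations. Let $d$ be a unit normal to the $z_i$ with $i\neq l$. Then $r=r_0+\langle r,d\rangle d$, so failure implies
$$|\langle z_l,d\rangle|\le\sqrt\epsilon,\qquad|\ell_l-\langle z_l,r_0\rangle|\le C\sqrt{p\epsilon}.$$
Since $d\perp r_0$, these events concern independent Gaussians. Their joint conditional probability is again at most $p^C\epsilon$. A union bound over $j$ and $\mathcal F_j$ proves (i) and (ii).

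**From vertices to curvature.** By Lemma 6.1 and (i), exactly $n$ vectors are tight at each vertex $r$ of $\mathcal D$, and they form a chain. Let $\Pi_r$ be the inverse of $X$ on their span. By (ii), $\|\Pi_r\|\le\sqrt{p/\epsilon}$. We claim that, for all $b$,
$$\|b-\Pi_rXb\|\le p^C\epsilon^{-1}\big(J(b)-\langle r,Xb\rangle\big).\tag{6.4}$$

By (2.1), it is enough to consider a sign vector $b=u$. If $u$ belongs to the chain, both sides vanish. If $u$ is incomparable with a member, use Lemma 6.1 and the bound on $\|\Pi_r\|$.

Otherwise $u$ extends the chain. Write the kernel vector $u-\Pi_rXu$ as $\sum a_l(u_l-u_{l-1})$ in the extended chain. The linear form $\sum a_l\ell_l$ agrees with $J$ on members of that chain, so its value here is $J(u)-\langle r,Xu\rangle$. Now (i) gives (6.4).

By (6.4), if $\mu$ lies in the normal cone of $r$, then $\phi(\mu)=\Pi_r\mu$ is the unique minimizer of $J$ on $\{b:Xb=\mu\}$. These finitely many closed cones cover $\mathbb R^n$, so $\phi$ is $\sqrt{p/\epsilon}$-Lipschitz.

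Take any response, with solution $b_*=\phi(Xb_*)$ and residual $r_*\in\mathcal D$. The excess cost of $b$ is
$$E=\tfrac12\|X(b-b_*)\|^2+J(b)-\langle r_*,Xb\rangle.$$
Applying (6.4) at a vertex maximizing $\langle\cdot,Xb\rangle$ gives
$$\|b-b_*\|\le\|b-\phi(Xb)\|+\|\phi(Xb)-\phi(Xb_*)\|\le p^CE/\epsilon+\sqrt{2pE/\epsilon}.$$
For $\|b-b_*\|\le\sqrt p$, this yields $\|b-b_*\|^2\le C^pn!\,E$. Theorem 3(a) follows.

### 6.5 Failure of AMP

Apply Proposition 6.3 to the full design with radius $\rho/2$. For every $y'$ near $Xb(r)+r$, the vector $y'-r$ is still a positive combination of the basis $Xu_l$. So $b_*=\hat\beta(y')$ has exactly $n$ atoms on an open set of responses.

Suppose that $\beta^t\to b_*$ in (1.3) with bounded thresholds, and put $a_t=\langle z^t,Xb_*\rangle$. Since $X^\top z^t+\beta^t-\beta^{t+1}\in\partial J_{\theta_t}(\beta^{t+1})$, we have $a_t=J_{\theta_t}(\beta^{t+1})+o(1)$ as $t\to\infty$. Thus $a_t$ is bounded and $\liminf a_t\ge0$.

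Distinct nonzero magnitudes persist under small perturbations, so eventually $n\le\|\beta^{t+1}\|_0^*\le p$. The residual update then gives
$$a_{t+1}\ge a_t+J(b_*)-o(1).$$
This contradicts boundedness and proves Theorem 3(b). ∎

## 7. Verification of the Conditions of Lemma 6.2

We now prove Proposition 6.3, using the blocks of Section 5.1.

### 7.1 The Measure and Condition (1)

Draw $\mu$ uniformly from the ball of radius $k^{-3}\sqrt p$ about $Xb^\circ$. Let $r$ maximize $\langle\mu,\cdot\rangle$ over $\mathcal D$, and let $\nu$ be the law of $r$. Condition (1) follows from Lemma 2.2(b).

By linear programming duality, $\mu$ is a nonnegative combination of linearly independent vectors $Xu$ with $u$ tight at $r$. Almost every $\mu$ requires $n$ of them, which makes $r$ unique. By Lemma 6.1 they form a chain, so
$$\mu=Xb,\qquad b=\sum_{l=1}^na_lu_l,\qquad a_l>0.$$
Chebyshev's sum inequality gives $c\|b\|_1\le J(b)=\langle\mu,r\rangle\le Cp$. For each $r$ in the support, take one such $b$ as $b(r)$.

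We must show that $\mu+r$ is close to $y$. Put $g=X^\top r$. Since $\langle\mu,r\rangle\ge\langle\mu,\hat r\rangle$, (5.1) and Lemma 2.3 give
$$\sum_la_l^\circ\Delta_g(u_l^\circ)=J(b^\circ)-\langle Xb^\circ,r\rangle\le Ck^{-3}p+o(p).$$
By (5.3), $\sum_l\Delta_g(u_l^\circ)\le Cp/k$.

Consider a short block $I_l$. Adding to $u_{l-1}^\circ$ the coordinates of $I_l$ where $g_i>\lambda_{j_{l-1}+1}$ must leave a nonnegative slack. Their total excess is therefore at most $\Delta_g(u_{l-1}^\circ)$. Deleting from $u_l^\circ$ those where $g_i<\lambda_{j_l}$ bounds their total shortfall by $\Delta_g(u_l^\circ)$.

The same bounds apply to $X^\top\hat r$. With (5.2), they yield
$$\|X_S^\top(r-\hat r)\|_1\le Cp/k.$$
Because $|S|\ge(\delta+2\zeta)p$, Lemma 2.2(b) gives $\|r-\hat r\|\le C\sqrt p/k$. Together with (5.3), this shows $\|\mu+r-y\|=\eta\sqrt p$.

Fix $k$ so that the last quantity is at most $\rho\sqrt p$. From here on, constants may depend on $k$.

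### 7.2 Condition (2)

Take a ball of radius $p^{-K-1}$. Across it, each slack varies by at most $Cp^{-K-1/2}<p^{-K}$. By Lemma 6.1, all vectors tight at some point of the ball form one chain. That chain has at most $2^p$ subchains of length $n$.

For a given subchain, $\mu$ lies in the simplex $\{\sum a_lXu_l:a_l\ge0,\ \sum a_l|u_l|\le Cp\}$. Its volume is
$$\frac{(Cp)^n\,|\det(Xu_1,\dots,Xu_n)|}{n!\,\prod_l|u_l|}.$$
We have $\prod_l|u_l|\ge n!$. Hadamard's inequality, applied to the differences $X(u_l-u_{l-1})$, bounds the determinant by $\|X\|^n(p/n)^{n/2}\le C^p$. The volume is thus at most $C^p/n!$.

The ball from which $\mu$ is drawn has volume at least $c^p$. This proves Condition (2) with $q=C^p/n!$.

### 7.3 Condition (3)

We show that confining $r$ to a small ball forces $\mu$ close to one of exponentially many subspaces of dimension $n/2$.

Fix $\epsilon>0$. By (A4), there is $\vartheta>0$ such that, for large $p$, each interval of length $\vartheta$ contains at most $\epsilon p$ weights. Suppose $r$ lies in a given ball of radius $\vartheta\sqrt p$. Order the coordinates so that $|b|$ and $|g|$ are both non-increasing, and let $T$ be the first $\lfloor n/4\rfloor$ of them. Outside $T$, both $|b_i|$ and $|g_i|$ are at most $C$.

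Group the coordinates outside $T$ by the label $\lfloor|g_i|/\vartheta\rfloor$. This gives at most $C/\vartheta+1$ runs of consecutive ranks. Within a run, mark a coordinate *high* if it has the largest value of $|b|$. Among the rest, mark it *low* if it has the smallest value, and *middle* otherwise.

If the middle coordinates occupy ranks $i+1,\dots,j$, then $|b|$ drops after ranks $i$ and $j$. Fact 2.1(b) gives
$$\lambda_i-\lambda_{j+1}\le|g|_{(i)}-|g|_{(j+1)}\le\vartheta.$$
So each run has at most $\epsilon p$ middle coordinates. Raise their magnitudes to the high value of their run. The oscillations of $|b|$ over the runs sum to at most $C$, so this moves $b$ by at most $C\sqrt{\epsilon p}$.

The modified vector lies in a subspace of dimension at most $n/4+2(C/\vartheta+1)\le n/2$. This subspace is determined by $T$, the signs, the marks and the labels. The label vector is an integer point within $C\sqrt p$ of a point fixed by the center of the given ball. There are therefore at most $C^p$ possible subspaces, with $C$ independent of $\epsilon$ and $\vartheta$.

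Consequently $\mu=Xb$ lies within $C\sqrt{\epsilon p}$ of one of $C^p$ subspaces of dimension at most $n/2$. Comparing volumes, this has probability at most $C^p\epsilon^{n/4}$. For small $\epsilon$ it is below $e^{-n}$. This proves Condition (3) and completes Proposition 6.3. ∎

## 8. Discussion and Future Work

Atoms restore the local curvature of the LASSO when $\pi_*<\delta$. When $\pi_*>\delta$, the limiting number of atoms is still below $n$, but the curvature is lost and the worst nearby condition number is factorial. Proposition 2.4 shows that ordinary choices of weights lie in this phase.

These results have several limits. Our perturbations are chosen after seeing the design, so they do not say that a typical response is ill-conditioned. The radius $\rho$ is arbitrary but fixed, and we do not know how fast it may shrink with $p$. The critical case $\pi_*=\delta$ is open.

Finally, Theorem 2 produces a jump of order $\sqrt p$ by changing the design, whereas Theorem 3 keeps the design and concerns polynomially small accuracy. It would be interesting to know whether, with the design intact, even constant accuracy per coordinate can require exponentially many ISTA steps.

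## References

Numbered statements in [6], [8], [14] and [16] refer to their original arXiv versions.

[1] A. Bastounis, F. Cucker and A. C. Hansen. When can you trust feature selection? I and II. arXiv:2312.11425 and arXiv:2312.11429.

[2] M. Bayati and A. Montanari. The LASSO risk for Gaussian matrices. *IEEE Trans. Inform. Theory*, 2012.

[3] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.*, 2009.

[4] A. Berk, S. Brugiapaglia and T. Hoheisel. LASSO reloaded: a variational analysis perspective with applications to compressed sensing. arXiv:2205.06872.

[5] S. M. Berman. Local times and sample function properties of stationary Gaussian processes. *Trans. Amer. Math. Soc.*, 1969.

[6] R. Berthier, A. Montanari and P.-M. Nguyen. State evolution for approximate message passing with non-separable functions. *Inf. Inference*, 2020; arXiv:1708.03950.

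[7] M. Bogdan, E. van den Berg, C. Sabatti, W. Su and E. J. Candès. SLOPE—adaptive variable selection via convex optimization. *Ann. Appl. Stat.*, 2015.

[8] Z. Bu, J. Klusowski, C. Rush and W. Su. Algorithmic analysis and statistical estimation of SLOPE via approximate message passing. arXiv:1907.07502.

[9] M. Celentano. Approximate separability of symmetrically penalized least squares in high dimensions: characterization and consequences. arXiv:1906.10319.

[10] F. Chaudhry, A. Monod and K. Yano. Explicit bounds on Hoffman constants for sparse polyhedral regularizers. arXiv:2610.15241.

[11] D. Donoho and A. Montanari. High dimensional robust M-estimation: asymptotic variance via approximate message passing. *Probab. Theory Related Fields*, 2016.

[12] D. Gamarnik. The overlap gap property: a topological barrier to optimizing over random structures. *Proc. Natl. Acad. Sci.*, 2021.

[13] C. E. Häggblom. Gaussian critical-threshold instability in real phase retrieval. arXiv:2609.28198.

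[14] H. Hu and Y. M. Lu. SLOPE for sparse linear regression: asymptotics and optimal regularization. *IEEE Trans. Inform. Theory*, 2022; arXiv:1903.11582.

[15] L. Miolane and A. Montanari. The distribution of the Lasso: uniform control over sparse balls and adaptive parameter tuning. *Ann. Statist.*, 2021.

[16] U. Schneider and P. Tardivel. The geometry of uniqueness, sparsity and clustering in penalized estimation. *J. Mach. Learn. Res.*, 2022; arXiv:2004.09106.

[17] S. Wang, H. Weng and A. Maleki. Does SLOPE outperform bridge regression? arXiv:1909.09345.

## Appendix A. State Evolution Analysis

### A.1 Proving Lemma 2.3

We run a separable AMP started at its state evolution fixed point, a device used in [11]. Let $\omega=\mathbb Eh'(V)/\delta=1-1/\gamma<1$. Let $v^0$ be $\beta$ plus independent $\mathcal N(0,\tau^2I_p)$ noise, let $z^{-1}=0$, and iterate
$$b^t=h(v^t),\qquad z^t=y-Xb^t+\omega z^{t-1},\qquad v^{t+1}=b^t+X^\top z^t.$$

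Let $(V_t-B)_{t\ge0}$ be a centered Gaussian sequence independent of $B$. Its covariance is given by $\Sigma_{00}=\tau^2$, by $\Sigma_{0t}=0$ for $t>0$, and by
$$\Sigma_{i+1,j+1}=\sigma_w^2+\delta^{-1}\,\mathbb E[(h(V_i)-B)(h(V_j)-B)].$$
By (2.2), every $V_t$ has the law of $V$, so $\omega$ is the correct memory coefficient. For fixed $t\ge1$, [6, Theorem 1] shows that the empirical law of $v^t$ converges in $W_2$ to that of $V$. It also shows that $\|z^t-z^{t-1}\|^2/n$ and $\|b^t-b^{t-1}\|^2/n$ both converge to $d_t=\mathbb E(V_{t+1}-V_t)^2$.

Since $0\le h'\le1$, Stein's identity gives
$$d_t=\tfrac1\delta\,\mathbb E\big(h(V_t)-h(V_{t-1})\big)^2\le\tfrac1\delta\,\mathbb E\big[(h(V_t)-h(V_{t-1}))(V_t-V_{t-1})\big]=\omega\,d_{t-1}.$$
Thus $d_t\to0$. The recursion also gives
$$X^\top(y-Xb^t)-\frac{v^t-b^t}{\gamma}=X^\top(z^t-z^{t-1})+\frac{b^t-b^{t-1}}{\gamma}.$$

Let $t\to\infty$ slowly with $p$, and set $\tilde b=\operatorname{prox}_{\gamma J}(v^t)$ and $\tilde g=(v^t-\tilde b)/\gamma$. Then $\tilde g\in\partial J(\tilde b)$, and asymptotic separability gives $\|\tilde b-b^t\|=o(\sqrt p)$. This proves the claims on the empirical laws and on $X^\top\tilde r-\tilde g$. Fact 2.1(c) and Lemma 2.2(c) then give $\|\tilde r-\hat r\|^2=o(p)$.

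Finally, $p^{-1}\sum_{i\le xp}(\lambda_i-|\tilde g|_{(i)})$ is nonnegative and converges uniformly to $s(x)$. On a compact interval where $s>0$, w.h.p. no rank is tight, so the sorted magnitudes of $\tilde b$ do not drop there. If the interval contains 1, they vanish there. The claims on $H$ follow. ∎

### A.2 Proving Proposition 2.4

Since $s'=0$ almost everywhere on $\Gamma$,
$$H=V^\downarrow-\gamma\Lambda^\downarrow\quad\text{a.e. on }\Gamma.\tag{A.1}$$

**Part (a).** For a constant weight $\lambda$, $h$ is soft thresholding and $G^\downarrow=\min(V^\downarrow/\gamma,\lambda)$. Thus $\pi_*=\mathbb P(|V|>\gamma\lambda)=\mathbb Eh'(V)<\delta$. For the second claim, $H$ is locally constant off $\Gamma$, while by (A.1) each level set of $H$ meets $\Gamma$ in a null set.

**Part (b).** Constants here do not depend on $a$. We have $\mathbb EG^2\le\mathbb E\Lambda^2$ because $\tilde g\in\mathcal B$. Stein's identity gives
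$$1-\delta<\mathbb E(1-h'(V))=\gamma\,\mathbb E[ZG]/\tau\le C\gamma a/\tau.$$
As $\tau\ge\sigma_w$, this implies $\gamma a\ge c\sqrt{\mathbb EV^2}\ge c\sigma_w$. So as $a\to0$, we have $\gamma\to\infty$ and $\mathbb Eh'(V)\to\delta$.

Let $f$ be the density of $|V|$, and let $\Omega=V^\downarrow(\Gamma\cap(0,1))$. On the positive half-line, $h'=0$ off $\Omega$. Differentiating (A.1) and using the density bound on $\Lambda_0$ gives $1-h'\ge c\gamma af$ almost everywhere on $\Omega$.

With $M=(2\mathbb EV^2/\pi_*)^{1/2}$, Markov's inequality shows that $\Omega\cap[0,M]$ has $f$-mass at least $\pi_*/2$. By Cauchy–Schwarz,
$$\pi_*-\mathbb Eh'(V)=\int_\Omega(1-h')f\ \ge\ c\gamma a\,\frac{(\pi_*/2)^2}{M}\ \ge\ c\,\pi_*^{5/2}.$$
Hence $\liminf_{a\to0}\pi_*>\delta$.

For large $a$, note that $\|X^\top\hat r\|\le\|X\|\|y\|$ bounds $\mathbb EG^2$ uniformly in $a$. By (A.1), $a^2\int_\Gamma(\Lambda_0^\downarrow)^2\le C$, so $\pi_*\to0$.

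**Part (c).** Let $\tau^2$ solve $\tau^2=\sigma_w^2+\tau^2/(\delta(1+\tau^2))$. Take
$$\gamma=\tau^2/\sigma_w^2,\qquad\Lambda=\sigma_w^2|Z|/\sqrt{1+\tau^2}.$$
Then $V^\downarrow-\gamma\Lambda^\downarrow=V^\downarrow/(1+\tau^2)$ is already positive and decreasing, so $h(v)=v/(1+\tau^2)$. This is the posterior mean, and both equations in (2.2) hold. Finally $G^\downarrow=\Lambda^\downarrow$, so $\pi_*=1$. ∎

## Appendix B. Proof of Lemma 2.2

It is standard that $\|X\|\to1+\delta^{-1/2}$.

**Part (a).** Take an $a$-net of the unit sphere of each subspace. If $\|Xv\|\le a$ for a unit vector $v$ in one of them, some net point has image of norm at most $Ca$. The probability of this is at most $M^p(3/a)^{(\delta-\zeta)p}(Ca)^n$, which vanishes for small $a$.

**Part (b).** The same argument for the transposes, with a union bound over column sets, gives $\|X_{S'}^\top r\|\ge c\|r\|$ whenever $|S'|\ge(\delta+\zeta)p$. Delete the $\lfloor\zeta p\rfloor$ largest entries of $X_S^\top r$. The remainder has Euclidean norm at most $\|X_S^\top r\|_1/\sqrt{\zeta p}$, which proves the first claim. Taking all columns and $\zeta=(1-\delta)/2$ bounds $\mathcal D$, since $\|g\|_1\le Cp$ on $\mathcal B$.

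**Part (c).** Apply (a) to the $\lfloor n/2\rfloor$ largest entries of $b$. The other entries have norm at most $C\|b\|_1/\sqrt p$, and $\|b\|_1\le CJ(b)$. Therefore
$$\|b\|\le C\big(\|Xb\|+J(b)/\sqrt p\big).$$
This persists, with a larger constant, for $X'$ near $X$. Pairing $\xi$ with $b$ gives
$$J(b)+\tfrac12\|X'b\|^2\le\tfrac12\|y'\|^2+\|\xi\|\,\|b\|.$$
When $\|\xi\|/\sqrt p$ is small enough, the last two displays imply $\|b\|\le C\sqrt p$. ∎
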